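\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cell}{\mathcal{C}}
\newcommand{\pimin}{\pi_{\min}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\off}{\mathsf{off}}
\newcommand{\ora}{\mathsf{or}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Max-Affine Regression: Alternating Minimization at the Information-Theoretic Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In max-affine regression, the response is the maximum of $k$ unknown affine functions of a $d$-dimensional covariate, plus noise. If the rarest piece is active with probability $\pimin$, no method can recover the pieces from fewer than about $d/\pimin$ samples. We prove that alternating minimization (AM), without sample splitting, succeeds locally at this threshold, leading constant included. For every $\alpha>1$, it recovers the pieces exactly from $\alpha(d+1)/\pimin$ noiseless samples, provided $d$ is large compared with $\log^3k$. The previous guarantee required order $kd/\pimin^3$ samples or more. Our result holds for every log-concave design and involves no condition number. It applies to every initialization whose prediction error is below a fixed fraction of the error of the best model with $k-1$ pieces, and this radius is optimal up to a constant on every instance. With noise, AM attains the local minimax rate up to one logarithm. Under a slightly stronger condition, it agrees to first order with the least squares estimator that knows which piece generated each sample.
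\end{abstract}

\section{Introduction}

In max-affine regression, one observes $n$ independent pairs $(x_i,y_i)\in\R^d\times\R$ with
\begin{equation}\label{eq:model}
y_i=\max_{1\le j\le k}\big(\ip{x_i}{\theta_j^*}+b_j^*\big)+\epsilon_i
\end{equation}
and estimates the parameters $\beta_j^*=(\theta_j^*,b_j^*)$. Real phase retrieval is a special case with $k=2$. For larger $k$, the model is a parametric form of convex regression.

A standard fitting method is the alternating minimization (AM) algorithm of Magnani and Boyd \cite{MB}. It assigns each sample to the piece that is currently largest there, refits each piece by least squares, and repeats. Ghosh, Pananjady, Guntuboyina and Ramchandran \cite{GPGR} gave its first statistical analysis. Their Theorem~1 establishes local geometric convergence for standard Gaussian covariates. Up to logarithms, it asks for a relative initial error of order $\pimin^3/(k\kappa)$ and for
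\begin{equation}\label{eq:old}
n\gtrsim \frac{\kappa kd}{\pimin^3}+\frac{\sigma^2k^3d}{\Delta\pimin^9}
\end{equation}
samples. Here $\pimin$ is the smallest probability with which a piece is active, $\Delta$ is the smallest squared distance between slopes, $\kappa$ is a condition number, and $\sigma$ is the noise level. For balanced pieces and no noise, this is at least $k^4d$ samples for $k(d+1)$ unknowns. Their simulations suggest a sample size proportional to $1/\pimin$, and they leave the gap as an open problem.

Later work has concentrated on other algorithms. Kim, Bahmani and Lee \cite{KBL} analyze a convex program that uses about $k^4d$ samples in the balanced max-linear case. Kim and Lee \cite{KL} analyze gradient methods under sub-Gaussian small-ball designs, with about $k^{16}d$ samples for orthonormal slopes and Gaussian covariates. Kanj, Kim and Lee \cite{KKL} treat sparse slopes, and Kanj and Lee \cite{KaL} treat differences of max-affine functions. We know of no published convergence guarantee for this model at sample size of order $d/\pimin$.

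\paragraph{Contributions}
Let $\Gamma$ be the smallest $L^2$ error caused by deleting one piece of the regression function. For every log-concave design and every $\alpha>1$, Theorem~\ref{thm:main} shows that AM converges geometrically from all initializations with $L^2$ prediction error at most $c\Gamma$, once
\begin{equation}\label{eq:new}
n\ge\max\Big\{\frac{\alpha(d+1)}{\pimin},\ \frac{C\log^3k}{\pimin},\ \frac{C\sigma^2kd\log(n/d)}{\Gamma^2}\Big\}.
\end{equation}
At a fixed confidence level, $c$ and $C$ depend only on $\alpha$. Recovery is impossible in high dimension when $\alpha<1$, so this settles the open problem with the sharp constant whenever $\log^3k=o(d)$. In the Gaussian case, our hypotheses follow from those of \cite[Theorem~1]{GPGR}.

Theorem~\ref{thm:oracle} compares AM with the oracle that knows the true partition of the samples. Proposition~\ref{prop:stab} shows that prediction error and parameter error are locally equivalent, with absolute constants. Proposition~\ref{prop:lower} gives lower bounds on sample size and error, and an upper bound on the initialization radius, each valid for every instance.

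\paragraph{Organization}
Section~\ref{sec:setup} sets up the problem, Section~\ref{sec:main} states the results, and Section~\ref{sec:disc} discusses their limits. All proofs are in the appendix.

\paragraph{Notation}
We write $p=d+1$, $\xi(x)=(x,1)$, $\xi_i=\xi(x_i)$ and $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_\mu$ is the $L^2(\mu)$ norm. Index sets used as subscripts select entries, rows or blocks. The matrix $\off(A)$ is $A$ with its diagonal set to zero. Positive constants $c,C$ may change from line to line and depend at most on $\alpha$.

\section{Background and problem formulation}\label{sec:setup}

\subsection{Model and geometric parameters}

The covariates are i.i.d.\ copies of $X\sim P$, where $P$ has a log-concave density on $\R^d$. We do not assume that $P$ is centered, isotropic or sub-Gaussian. The noise variables are i.i.d., independent of the covariates, and satisfy $\E e^{t\epsilon_i}\le e^{\sigma^2t^2/2}$ for all $t$.

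Let $k\ge2$. For $\beta=(\beta_1,\dots,\beta_k)$, put $f_\beta(x)=\max_j\ip{\xi(x)}{\beta_j}$, and let $f^*=f_{\beta^*}$. The true pieces $\ell_j(x)=\ip{\xi(x)}{\beta_j^*}$ are fixed and distinct. The \emph{margin}, \emph{cell} and probability of piece $j$ are
\[
m_j=\ell_j-\max_{l\ne j}\ell_l,\qquad \cell_j=\{m_j\ge0\},\qquad \pi_j=P(\cell_j).
\]
We assume that $\pimin=\min_j\pi_j>0$. The signal strength is
\[
\Gamma=\min_j\Gamma_j,\qquad \Gamma_j=\Big\|f^*-\max_{l\ne j}\ell_l\Big\|_P=\|(m_j)_+\|_P>0.
\]
We measure the error of each piece on its own cell:
\[
\dist(\beta,\beta')^2=\sum_{j=1}^k\E\big[\ip{\xi(X)}{\beta_j-\beta_j'}^2\,\mathbf 1\{X\in\cell_j\}\big].
\]
This is a Euclidean metric on $\R^{kp}$. Under Gaussian noise it is proportional to the Fisher metric at $\beta^*$. For comparison with \cite{GPGR}, we also use
\[
\Delta=\min_{j\ne l}\|\theta_j^*-\theta_l^*\|^2,\qquad
\kappa=\max_j\frac{\max_{l\ne j}\|\theta_j^*-\theta_l^*\|^2}{\min_{l\ne j}\|\theta_j^*-\theta_l^*\|^2}.
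\]

\subsection{Methodology}

Given $\beta^{(t)}$, AM gives sample $i$ the smallest label $j$ that maximizes $\ip{\xi_i}{\beta_j^{(t)}}$. With $S_j$ the set of samples labeled $j$, it then chooses
\begin{equation}\label{eq:am}
\beta_j^{(t+1)}\in\arg\min_{v\in\R^p}\sum_{i\in S_j}(y_i-\ip{\xi_i}{v})^2,\qquad j\in[k].
\end{equation}
Every iteration uses the same data. Almost surely, the sets $S_j^*=\{i:x_i\in\cell_j\}$ partition $[n]$. The \emph{oracle} estimator $\beta^\ora$ is obtained by using them in \eqref{eq:am}.

\section{Main results}\label{sec:main}

\subsection{Local geometric convergence of alternating minimization}

Fix $\delta\in(0,1/2)$, and define
\[
\lambda=\log(k/\delta),\qquad \zeta^2=\frac{\sigma^2}{n}\Big\{kp\log\frac{en}{p}+\log\frac1\delta\Big\}.
\]

\begin{theorem}\label{thm:main}
For every $\alpha>1$ there are $c,C>0$, depending only on $\alpha$, with the following property. Suppose that
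\begin{equation}\label{eq:hyp}
n\pimin\ge\max\{\alpha p,\ C\lambda^3\}\qquad\text{and}\qquad\zeta\le c\Gamma.
\end{equation}
Then with probability at least $1-\delta$, the following holds simultaneously for all $\beta^{(0)}$ with
\begin{equation}\label{eq:init}
\|f_{\beta^{(0)}}-f^*\|_P\le c\Gamma.
\end{equation}
Every problem \eqref{eq:am} has a unique solution, and after one relabeling of the pieces,
\begin{equation}\label{eq:conv}
\dist(\beta^{(t)},\beta^*)+\|f_{\beta^{(t)}}-f^*\|_P\le C\,2^{-t}\|f_{\beta^{(0)}}-f^*\|_P+C\zeta\qquad\text{for all }t\ge0.
\end{equation}
If $\sigma=0$, then $\beta^{(t)}=\beta^*$ for all $t\ge C\log(n/\delta)$.
\end{theorem}

The initialization may depend on the data. AM uses it only through its labels, so one may first multiply $\beta^{(0)}$ by a positive scalar and add a common vector to all pieces. The radius in \eqref{eq:init} does not shrink with $n$ or $d$. This matters, because recovery is trivial from a start so close to $\beta^*$ that every sample is labeled correctly.

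\begin{corollary}\label{cor:gauss}
Let $P=N(0,I_d)$. Then $\Gamma^2\ge c\pimin^3\Delta/\log k$, and the conclusion \eqref{eq:conv} gives
\[
\sum_{j=1}^k\|\beta_j^{(t)}-\beta_j^*\|^2\le\frac{C}{\pimin^3}\Big(4^{-t}\|f_{\beta^{(0)}}-f^*\|_P^2+\zeta^2\Big).
\]
Moreover, the hypotheses of \cite[Theorem~1]{GPGR}, with suitable universal constants, imply \eqref{eq:hyp} with $\alpha=2$ and $\delta=n^{-7}$. They also imply \eqref{eq:init} after rescaling and shifting $\beta^{(0)}$.
\end{corollary}

Thus the first term of \eqref{eq:old} becomes $\alpha p/\pimin$, and the second becomes at most $\sigma^2kd/(\Delta\pimin^3)$ up to logarithms. The limiting error has the factor $\log(n/d)$ in place of their $\log(kd)\log(n/kd)$. In the Euclidean norm our geometric term carries a prefactor $C\pimin^{-3}$ that theirs does not, which costs $O(\log(1/\pimin))$ iterations.

\subsection{Comparison with the oracle}

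\begin{theorem}\label{thm:oracle}
Assume the hypotheses of Theorem~\ref{thm:main} with $\sigma>0$, and let
\[
\omega=(\zeta/\Gamma)^{2/3}+\lambda^3/(n\pimin).
\]
With probability at least $1-\delta$, we have $\dist(\beta^\ora,\beta^*)^2\le C\sigma^2(kp+\log(1/\delta))/n$. On the same event, for all initializations satisfying \eqref{eq:init}, relabeled as before,
\[
\dist(\beta^{(t)},\beta^\ora)\le C\sqrt\omega\,\log(e/\omega)\,\zeta\qquad\text{for all }t\ge2\log_2(\Gamma/\zeta)+3.
\]
\end{theorem}

Suppose that $\log(1/\delta)=O(kp)$. If $\omega\log^2(en/p)\le1$, the squared error of AM is $O(\sigma^2kp/n)$, with no logarithm. If $\omega\log^2(en/p)\to0$, then AM is within $o(\sigma\sqrt{kp/n})$ of the oracle. This can happen even when $n\pimin=\alpha p$.

\subsection{Initialization radius and fundamental limits}

\begin{proposition}\label{prop:stab}
There are absolute constants $c,C$ such that for every $\beta$:
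\begin{enumerate}
\item[(a)] If $\|f_\beta-f^*\|_P\le c\Gamma$, then $f_\beta$ has $k$ distinct pieces, and after relabeling, $\dist(\beta,\beta^*)\le C\|f_\beta-f^*\|_P$.
\item[(b)] If $\dist(\beta,\beta^*)\le c\Gamma$, then $\|f_\beta-f^*\|_P\le C\,\dist(\beta,\beta^*)$.
\end{enumerate}
\end{proposition}

In particular, the $L^2$ distance from $f^*$ to the maxima of $k-1$ affine functions lies between $c\Gamma$ and $\Gamma$. The closest earlier statement is the comparison of empirical prediction error with Euclidean error in \cite{GPGR}, which loses a power of $k/\pimin$.

\begin{proposition}\label{prop:lower}
The following hold for every $P$ and $\beta^*$ as in Section~\ref{sec:setup}.
\begin{enumerate}
\item[(a)] Let $\sigma=0$ and $n\pimin\le(1-\gamma)d$, with $0<\gamma<1$. With probability at least $1-e^{-\gamma^2d/2}$, a whole segment of parameters through $\beta^*$ fits the data exactly.
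\item[(b)] There is a $\beta^{(0)}$ with $\|f_{\beta^{(0)}}-f^*\|_P=\Gamma$ such that, for every dataset, some choice of minimizers in \eqref{eq:am} gives $\|f_{\beta^{(t)}}-f^*\|_P\ge c\Gamma$ for all $t$.
\item[(c)] Let the noise be $N(0,\sigma^2)$, and let $\varrho=c\min\{\sigma\sqrt{kp/n},\Gamma\}$. For every estimator $\widehat\beta$ there is a $\beta$ with $\dist(\beta,\beta^*)\le\varrho$ such that, on data generated by $\beta$, we have $\dist(\widehat\beta,\beta)\ge\varrho/4$ with probability at least $1/2$.
\end{enumerate}
\end{proposition}

By part (c), the condition $\zeta\le c\Gamma$ is needed, up to its logarithm, for any estimator to have error much smaller than $\Gamma$ throughout a neighborhood of $\beta^*$.

\subsection{Proof ideas and technical challenges}

We track the residuals of the mislabeled samples. One least squares step passes them through a hat matrix. When a cell has only $\alpha p$ samples, the diagonal of this matrix is typically near $1/\alpha$, so bounds on extreme singular values do not yield a contraction. We treat the diagonal separately. It only affects samples that keep the same wrong label, and it can then be moved to the other side of the inequality. What remains is to show that the off-diagonal part is small on every small set of samples.

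Samples from other cells may be far more numerous than those of the cell under study. We weight each by how far the piece lies below $f^*$ there. Log-concavity then bounds exponential moments by a multiple of $\pi_j$, so union bounds cost what they would for $n\pi_j$ samples. This removes $k$ and $\kappa$.

The inequality \eqref{eq:basic} for mislabeled samples and the union bound over partitions for the noise follow \cite{GPGR}, which builds on Waldspurger \cite{W}. The decoupling and dyadic decomposition adapt the method of Adamczak, Litvak, Pajor and Tomczak-Jaegermann \cite{ALPT} for Gram matrices. We add the weights and extend the method to hat matrices. The net argument for the smallest singular value is standard, and a version appears in \cite{GPGR}.

\section{Discussion}\label{sec:disc}

Our results are local. We do not give an efficient method for finding an initialization from $d/\pimin$ samples. As in \cite[Theorem~1]{GPGR}, the true parameters are fixed before the data are drawn. The guarantees of \cite[Theorem~2]{GPGR} and \cite{KL} need more samples, but they are uniform in $\beta^*$ and allow some designs that are not log-concave.

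Our constants deteriorate rapidly as $\alpha\downarrow1$, and we do not claim that the power in $\log^3k$ is optimal. It also remains open whether AM converges at noise levels where each piece can be estimated well but the total error exceeds $\Gamma$.

\appendix
\begin{center}{\LARGE\bf Appendix}\end{center}

We prove the theorems with failure probability $C\delta$. Replacing $\delta$ by $\delta/C$ changes only the constants.

\section{Background on log-concave measures}

We use the following facts about a probability measure $\mu$ with a log-concave density. Here $K\ge2$ is an absolute constant.
\begin{enumerate}
\item[(F1)] For convex $H$, the function $t\mapsto\mu(H\le t)$ is log-concave \cite{Pr}.
\item[(F2)] If $a$ is affine and $\|a\|_\mu=1$, then $\E_\mu e^{|a|/K}\le2$ \cite{B}, and $\mu(|a|\le t)\le Kt$ for all $t>0$ \cite{CW}.
\item[(F3)] If $Y\sim\mu$ is centered with identity covariance, then $\E e^{\|(Y,1)\|/K}\le2e^{\sqrt d}$. This follows by integrating the inequality $\Pr\{\|Y\|\ge Ct\}\le e^{-t}$, valid for $t\ge\sqrt d$ \cite{Pa}.
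\end{enumerate}
Taking $t=\mu(A)/(2K)$ in (F2) gives, for every affine $a$ and measurable $A$,
\begin{equation}\label{eq:remez}
\E_\mu[a^2\mathbf 1_A]\ge\frac{\mu(A)^3}{8K^2}\|a\|_\mu^2.
\end{equation}

For each piece, define a margin scale, a weight and a whitened covariate by
\[
s_j=\frac{\Gamma_j}{\sqrt{\pi_j}},\qquad w_j(x)=\frac{4(f^*(x)-\ell_j(x))}{s_j},\qquad z_j(x)=\Sigma_j^{-1/2}\xi(x),
\]
where $\Sigma_j=\E[\xi(X)\xi(X)^\top\mid X\in\cell_j]$. The weight is convex and nonnegative, and it vanishes on $\cell_j$.

\begin{lemma}\label{lem:pop}
Let $K_1=8K^2$. For every $j$, every $0<t\le1/2$ and every $\|v\|\le1$,
\begin{gather}
P(|m_j|<ts_j)\le5t\pi_j,\label{eq:margin}\\
\E e^{-w_j}\le2\pi_j,\qquad \E e^{|\ip{z_j}{v}|/K_1-w_j}\le4\pi_j,\qquad \E e^{\|z_j\|/K_1-w_j}\le4\pi_je^{\sqrt p}.\label{eq:mom}
\end{gather}
\end{lemma}

\begin{proof}
Drop the index $j$. Since $m$ is concave, $F(t)=P(m\ge t)/\pi$ is log-concave. It satisfies $F(0)=1$ and $\int_0^\infty2tF(t)\,dt=s^2$. If $F(s/2)<1/e$, then $F(t)\le e^{-2t/s}$ for $t\ge s/2$, and the integral is at most $s^2/4+s^2/2$. Hence $F(s/2)\ge1/e$. Log-concavity now gives
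\[
F(ts)\ge e^{-2t}\quad(0\le t\le1/2),\qquad F(-ts)\le e^{2t}\quad(t\ge0).
\]
Since $e^{2t}-e^{-2t}\le5t$ on $[0,1/2]$, this proves \eqref{eq:margin}. It also gives $P(w\le t)\le\pi e^{t/2}$, so $\E e^{-w}=\int_0^\infty e^{-t}P(w\le t)\,dt\le2\pi$.

The probability measure $d\mu\propto e^{-w}dP$ is log-concave, and $\mu(\cell)\ge1/2$. On $\cell$ it is proportional to $P$, so \eqref{eq:remez} gives $\E_\mu zz^\top\preceq64K^2I$. Under $\mu$ we can therefore write $z=A(Y,1)$, with $Y$ as in (F3) and $\|A\|\le8K$. Apply (F2) and (F3) under $\mu$, and multiply by $\E e^{-w}\le2\pi$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

Write $N_j=n\pi_j$, $w_{ij}=w_j(x_i)$ and $z_{ij}=z_j(x_i)$. Let $Z_j$ be the $n\times p$ matrix with rows $z_{ij}^\top$, and let $G_{j,S}=Z_{j,S}^\top Z_{j,S}$. Call a set $U\subseteq[n]$ \emph{$\eta$-light} for piece $j$ if
\[
\sum_{i\in U}(1+w_{ij}^2)\le\eta N_j,
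\]
and put $\chi=\sqrt\eta\log(e/\eta)$. The next proposition collects what we need about the design. The constants in it, and in the two lemmas that follow, do not depend on $\eta$.

\begin{proposition}\label{prop:design}
There is an $\eta_0=\eta_0(\alpha)\in(0,1)$ with the following property. Fix $j$ and omit it from the notation. If $\eta\le\eta_0$ and $N\ge\max\{\alpha p,\lambda^3/\eta\}$, then with probability at least $1-Ce^{-\lambda}$:
\begin{enumerate}
\item[(a)] At most $\eta N/4$ samples have $|m(x_i)|<\eta s/100$. Also $\sum_ie^{-w_i}\le4N$, and $\|z_i\|\le C(\sqrt N+w_i)$ for all $i$.
\item[(b)] Every $\eta$-light set $U$ satisfies $\|Z_U\|^2\le C(p+\chi^2N)\le CN$.
\item[(c)] If $S\triangle S^*$ is $\eta$-light, then $G_S\succeq cNI$.
\item[(d)] If $U\supseteq S\triangle S^*$ is $\eta$-light, then $\|\off(Z_UG_S^{-1}Z_U^\top)\|\le C\chi$.
\end{enumerate}
\end{proposition}

Next consider the noise. By \cite{HKZ}, every fixed matrix $A$ satisfies
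\begin{equation}\label{eq:hkz}
\Pr\big\{\|A\epsilon\|^2>3\sigma^2\|A\|^2(\operatorname{rank}A+t)\big\}\le e^{-t}\qquad(t>0).
\end{equation}
Call a labeling \emph{induced} if it selects the largest piece of some $\beta$, with ties broken by a fixed ordering of $[k]$. Given the ordering, it is determined by the signs of $M=n\binom k2$ linear forms on $\R^{kp}$. These have at most $\sum_{i\le kp}2^i\binom Mi$ sign patterns. Since $n\ge kp$, there are at most $k!\,(enk/p)^{kp}\le(en/p)^{3kp}$ induced labelings.

Let $P_S$ be the orthogonal projection onto the column space of the matrix with rows $\xi_i^\top$, $i\in S$. Condition on the design, apply \eqref{eq:hkz}, and take a union bound. With probability at least $1-\delta$, every induced labeling satisfies
\begin{equation}\label{eq:noise}
\sum_j\|P_{S_j}\epsilon_{S_j}\|^2\le Cn\zeta^2.
\end{equation}

Work on this event and on the events of Proposition~\ref{prop:design} for all $j$. Let $\tau$ be the labeling induced by $\beta$, with classes $S_j$, and set
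\[
r_i=f^*(x_i)-\ell_{\tau(i)}(x_i)\ge0,\qquad U_j=S_j\triangle S_j^*,\qquad \nu_j=G_{j,S_j}^{-1}Z_{j,S_j}^\top\epsilon_{S_j}.
\]
The residual $r_i$ vanishes exactly when sample $i$ is labeled correctly. A superscript $+$ refers to the next iterate, and $V_j=U_j\cup U_j^+$. Say that $\beta$ is \emph{close} if $\dist(\beta,\beta^*)\le c_1\eta^{3/2}\Gamma$, where $c_1=c_1(\alpha)$ is sufficiently small.

\begin{lemma}\label{lem:assign}
If $\beta$ is close, then each $U_j$ is $(\eta/2)$-light for piece $j$, and $\|r\|\le C\sqrt n\,\dist(\beta,\beta^*)$.
\end{lemma}

\begin{lemma}\label{lem:step}
If $\beta$ is close, then $\beta^+$ is unique, $\sum_jN_j\|\nu_j\|^2\le Cn\zeta^2$, and
\begin{equation}\label{eq:fit}
\dist(\beta^+,\beta^*)\le C\|r\|/\sqrt n+C\zeta.
\end{equation}
If $\beta^+$ is also close, then
\begin{equation}\label{eq:step}
\|r^+\|\le C\chi\|r\|+C\Big(\sum_j\|Z_{j,V_j}\nu_j\|^2\Big)^{1/2}\le C\chi\|r\|+C\sqrt n\,\zeta.
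\end{equation}
\end{lemma}

We first deduce the theorem. Choose $\eta_1=\eta_1(\alpha)\le\eta_0$ so that the coefficient $C\chi$ in \eqref{eq:step} is at most $1/2$ for all $\eta\le\eta_1$, and take $\eta=\eta_1$. By \eqref{eq:hyp}, the events above hold together with probability at least $1-C\delta$.

By Proposition~\ref{prop:stab}(a), we may relabel so that $a:=\dist(\beta^{(0)},\beta^*)\le C\|f_{\beta^{(0)}}-f^*\|_P$. We claim that every $\beta^{(t)}$ is close and that
\begin{equation}\label{eq:induct}
\|r^{(t)}\|\le C_0\sqrt n\,(2^{-t}a+\zeta).
\end{equation}
Here $C_0$ is chosen large, and then the constant $c$ in the theorem is chosen small. Lemma~\ref{lem:assign} gives the case $t=0$. If the claim holds at $t$, then \eqref{eq:fit} gives $\dist(\beta^{(t+1)},\beta^*)\le C(2^{-t}a+\zeta)$. So $\beta^{(t+1)}$ is close, and \eqref{eq:step} gives \eqref{eq:induct} at $t+1$. This bound on $\dist$, together with Proposition~\ref{prop:stab}(b), proves \eqref{eq:conv}.

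By \eqref{eq:margin}, with probability at least $1-\delta$ we have $|m_j(x_i)|\ge\delta s_j/(5n)$ for all $i,j$. Every nonzero $r_i$ is then at least $\delta\Gamma/(5n)$. If $\sigma=0$, inequality \eqref{eq:induct} forces $r^{(t)}=0$ after $C\log(n/\delta)$ steps, and \eqref{eq:fit} gives $\beta^{(t+1)}=\beta^*$. \qed

\subsection{Proof of Lemma~\ref{lem:assign}}

Put $e_j=\Sigma_j^{1/2}(\beta_j-\beta_j^*)$ and $a=\dist(\beta,\beta^*)$, so that $\sum_jN_j\|e_j\|^2=na^2$. Suppose that $i\in S_l^*$ receives the label $j\ne l$. Then $\ip{\xi_i}{\beta_j}\ge\ip{\xi_i}{\beta_l}$, which rearranges to
\begin{equation}\label{eq:basic}
r_i\le\ip{z_{ij}}{e_j}-\ip{z_{il}}{e_l}.
\end{equation}
Here $w_{ij}=4r_i/s_j$, $w_{il}=0$ and $\|e_j\|/s_j\le a/\Gamma$. Proposition~\ref{prop:design}(a) gives $r_i\le C\sqrt n\,a+Cr_ia/\Gamma$, and therefore
\begin{equation}\label{eq:single}
r_i\le C\sqrt n\,a.
\end{equation}

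Let $I$ be a set of mislabeled samples with $\|r_I\|\le R:=10^{-3}\eta^{3/2}\sqrt n\,\Gamma$. Every $i\in U_j$ has $|m_j(x_i)|\le r_i$ and $w_{ij}\le4r_i/s_j$. Counting separately the samples with $|m_j(x_i)|<\eta s_j/100$, and using $n\Gamma^2\le N_js_j^2$, we find
\[
\sum_{i\in I\cap U_j}(1+w_{ij}^2)\le\frac{\eta N_j}4+\Big(\frac{10^4}{\eta^2}+16\Big)\frac{R^2}{s_j^2}\le\frac{\eta N_j}2.
\]
Thus \eqref{eq:basic} and Proposition~\ref{prop:design}(b) give
\begin{equation}\label{eq:subset}
\|r_I\|^2\le2\sum_j\|Z_{j,I\cap U_j}e_j\|^2\le Cna^2.
\end{equation}
For small $c_1$, inequalities \eqref{eq:single} and \eqref{eq:subset} give $r_i\le R/2$ and $\|r_I\|\le R/2$. Adding one more sample to $I$ therefore preserves $\|r_I\|\le R$. By induction, we may take $I$ to contain all mislabeled samples. \qed

\subsection{Proof of Lemma~\ref{lem:step}}

By Lemma~\ref{lem:assign} and Proposition~\ref{prop:design}(c), $G_{j,S_j}\succeq cN_jI$, so $\beta^+$ is unique. On $S_j$ we have $y_i=\ell_j(x_i)+r_i+\epsilon_i$. Hence
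\[
e_j^+=g_j+\nu_j,\qquad\text{where } g_j=G_{j,S_j}^{-1}Z_{j,S_j}^\top r_{S_j}.
\]
The fitted values are $Z_{j,S_j}g_j=P_{S_j}r_{S_j}$ and $Z_{j,S_j}\nu_j=P_{S_j}\epsilon_{S_j}$. With \eqref{eq:noise}, this gives
\begin{equation}\label{eq:parts}
\sum_jN_j\|g_j\|^2\le C\|r\|^2,\qquad\sum_jN_j\|\nu_j\|^2\le Cn\zeta^2,
\end{equation}
and \eqref{eq:fit} follows.

If $\beta^+$ is close, each $V_j$ is $\eta$-light. The vector $r_{S_j}$ is supported on $S_j\setminus S_j^*\subseteq V_j$. By Proposition~\ref{prop:design}(d), for $i\in V_j$ we can write
\[
\ip{z_{ij}}{g_j}=h_{ij}r_i\mathbf 1\{i\in S_j\setminus S_j^*\}+o_{ij},\qquad\sum_{i\in V_j}o_{ij}^2\le C\chi^2\|r_{S_j}\|^2,
\]
where $h_{ij}=z_{ij}^\top G_{j,S_j}^{-1}z_{ij}$. For $i\in S_j\setminus S_j^*$, the Sherman--Morrison formula and parts (b) and (c) give
\[
1-h_{ij}=\big(1+z_{ij}^\top G_{j,S_j\setminus\{i\}}^{-1}z_{ij}\big)^{-1}\ge c.
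\]

Now let $i\in S_l^*$ and $\tau^+(i)=j\ne l$, so that $i\in V_j\cap V_l$. Apply \eqref{eq:basic} to $\beta^+$. The term involving $h_{il}$ is absent because $i\in S_l^*$. The term involving $h_{ij}$ is present only if $\tau(i)=j$. In that case $r_i=r_i^+$, and we move it to the left side. In either case,
\[
c\,r_i^+\le|o_{ij}|+|o_{il}|+|\ip{z_{ij}}{\nu_j}|+|\ip{z_{il}}{\nu_l}|.
\]
Squaring and summing over $i$ proves the first inequality in \eqref{eq:step}. The second follows from part (b) and \eqref{eq:parts}. \qed

\subsection{Proof of Proposition~\ref{prop:design}}

Throughout, ``light'' means $\eta$-light. Let $\gamma=(1-1/\alpha)/3$, and take $\eta_0\le\gamma$.

\paragraph{Proof of part (a).}
By Lemma~\ref{lem:pop}, the count in (a) has mean at most $\eta N/20$, and $\sum_ie^{-w_i}$ has mean at most $2N$. Chernoff bounds give the first two assertions, together with
\[
(1-\gamma)N\le|S^*|\le\sum_ie^{-w_i}\le4N.
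\]
The failure probability is at most $Ce^{-c\eta N}\le Ce^{-c\lambda^3}\le Ce^{-\lambda}$. Next apply Markov's inequality to $\sum_ie^{\|z_i\|/K_1-w_i}$. With probability at least $1-e^{-\lambda}$,
\begin{equation}\label{eq:row}
\|z_i\|\le K_1\big(\sqrt p+w_i+\lambda+\log(4N)\big)\qquad\text{for all }i.
\end{equation}
This gives the third assertion.

\paragraph{Two claims.}
For a symmetric $n\times n$ matrix $A$, let $\rho_A(U)$ be the maximum of $\|A_{EF}\|$ over disjoint $E,F\subseteq U$. Averaging over a uniformly random bipartition of $U$ shows that
\begin{equation}\label{eq:decouple}
\|\off(A_{UU})\|\le4\rho_A(U).
\end{equation}
For $1\le|U|\le N$, define
\[
L(U)=\sum_{i\in U}w_i+|U|\log\frac{e^2N}{|U|}+\lambda,\qquad
\phi(U)^2=\frac1N\Big(\sum_{i\in U}w_i^2+|U|\log^2\frac{e^2N}{|U|}+\lambda^2\Big).
\]
The function $u\log(e^2N/u)$ increases on $(0,eN]$, and $u\log^2(e^2N/u)$ increases on $(0,N]$. In particular, $\phi(U)\le C\chi$ for light $U$.

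\medskip\noindent\emph{Claim 1.} For each $E\subseteq[n]$, let $M_E$ be a $p\times p$ matrix that depends only on $(x_i)_{i\notin E}$. With probability at least $1-e^{-\lambda}$,
\[
\|Z_EM_EZ_F^\top v\|_1\le C\|M_EZ_F^\top\|\,L(E\cup F)
\]
for all disjoint nonempty $E,F$ with $|E\cup F|\le N$ and all $\|v\|\le1$.

\medskip\noindent\emph{Claim 2.} Let $a,b$ be unit vectors with disjoint supports in $U$, where $|U|\le N$. There are pairs $(a^\iota,b^\iota)$, each with disjoint nonempty supports $E_\iota,F_\iota\subseteq U$, such that $a^\top Ab=\sum_\iota(a^\iota)^\top Ab^\iota$ for every symmetric $A$, and
\[
\|b^\iota\|\le1,\qquad\sum_\iota\|a^\iota\|^2\le2,\qquad\sum_\iota\|a^\iota\|_\infty L(E_\iota\cup F_\iota)\le C\sqrt N\phi(U).
\]
If $U$ is light, then also $\sum_\iota\phi(E_\iota)^2\le C\chi^2$.

\medskip
We prove both claims at the end of this subsection.

\paragraph{Proof of part (b).}
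Claim~1 with $M_E=I$ and Claim~2 give $\rho_{ZZ^\top}(U)\le C\sqrt N\phi(U)\|Z_U\|$. By \eqref{eq:decouple},
\[
\|Z_U\|^2\le\max_{i\in U}\|z_i\|^2+C\sqrt N\phi(U)\|Z_U\|.
\]
With \eqref{eq:row}, this yields $\|Z_U\|\le C(\sqrt p+\sqrt N\phi(U))$ whenever $1\le|U|\le N$, which proves (b). The weights vanish on $S^*$, and $S^*$ splits into at most eight sets of size at most $N$. Hence we also have $\|Z_{S^*}\|\le(C_1-1)\sqrt N$ for some constant $C_1$.

\paragraph{Proof of part (c).}
Condition only on the index set $S^*$, and suppose that $|S^*|\le4N$. The samples in $S^*$ are then i.i.d.\ from the log-concave law $P(\cdot\mid\cell)$. For a unit vector $v$ and $0<\vartheta\le1/K$, fact (F2) gives $\E e^{-\ip{z_i}{v}^2/\vartheta^2}\le K\vartheta$. So for $T\subseteq S^*$ with $|T|\ge p+\gamma N$,
\[
\Pr\{\|Z_Tv\|\le C_1\vartheta\sqrt N\}\le e^{C_1^2N}(K\vartheta)^{p+\gamma N}.
\]
Sum this over all such $T$ and over a $\vartheta$-net of the sphere with at most $(3/\vartheta)^p$ points. The total is at most $16^N(3K)^pe^{C_1^2N}(K\vartheta)^{\gamma N}$, which is below $e^{-N}$ for small $\vartheta=\vartheta(\alpha)$.

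Outside this event, the bound on $\|Z_{S^*}\|$ gives $\|Z_Tv\|\ge\vartheta\sqrt N$ for all such $T$ and all unit $v$. If $S\triangle S^*$ is light, then $T=S\cap S^*$ has at least $(1-2\gamma)N\ge p+\gamma N$ elements. Thus $G_S\succeq G_T\succeq\vartheta^2NI$.

\paragraph{Proof of part (d).}
Let $G=G_{S^*}$ and $Q=ZG^{-1}Z^\top$, and write $\rho=\rho_Q$. Apply Claim~1 with $M_E=G_{S^*\setminus E}^{-1}$, taken to be zero if the inverse does not exist.

Let $E,F$ be disjoint nonempty subsets of a light set $U$. Put $R=Z_EM_EZ_F^\top$, and let $\Pi$ be the coordinate projection of $\R^E$ onto $E\cap S^*$. Since $G=M_E^{-1}+Z_E^\top\Pi Z_E$, the resolvent identity gives
\[
Q_{EF}=(I-Q_{EE}\Pi)R,\qquad R=(I+Z_EM_EZ_E^\top\Pi)Q_{EF}.
\]
By (b), (c) and the second identity, $\|R\|\le C\rho(U)$. By (b), (c) and Claim~1, $\|Rv\|_1\le CL(E\cup F)/\sqrt N$ for $\|v\|\le1$. The diagonal of $Q_{EE}\Pi$ has entries in $[0,1]$, because $Q_{S^*S^*}$ is an orthogonal projection. Its off-diagonal part has norm at most $4\rho(E)$, by \eqref{eq:decouple}. The first identity therefore gives, for $u\in\R^E$ and $\|v\|\le1$,
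\[
|u^\top Q_{EF}v|\le C\|u\|_\infty L(E\cup F)/\sqrt N+C\|u\|\,\rho(E)\rho(U).
\]
Apply Claim~2 to unit vectors attaining $\rho(U)$, and sum this bound over $\iota$. By Cauchy--Schwarz,
\begin{equation}\label{eq:boot}
\rho(U)\le C_2\phi(U)+C_2\,\rho(U)\Big(\sum_\iota\rho(E_\iota)^2\Big)^{1/2}.
\end{equation}

We show by induction on $|U|$ that $\rho(U)\le2C_2\phi(U)$ for every nonempty light $U$. For singletons, $\rho(U)=0$. Otherwise each $E_\iota$ is a proper subset of $U$. The induction hypothesis and Claim~2 then bound the last term of \eqref{eq:boot} by $C\chi\rho(U)$. For small $\eta_0$ this is at most $\rho(U)/2$, which completes the induction.

It follows that $Q_{UU}=D+O$, with $D$ diagonal and $\|O\|\le C\chi$. Now let $S\triangle S^*\subseteq U$. Write $G_S=G+Z_U^\top\Lambda Z_U$, where $\Lambda$ is diagonal with entries $1$ on $S\setminus S^*$, $-1$ on $S^*\setminus S$, and $0$ elsewhere. For $H=Z_UG_S^{-1}Z_U^\top$, the resolvent identity reads $Q_{UU}-H=Q_{UU}\Lambda H$. Equivalently,
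\[
(I+D\Lambda)H=D+O(I-\Lambda H).
\]
Each diagonal entry of $I+D\Lambda$ is either at least $1$ or equal to $1-Q_{ii}=(1+z_i^\top M_{\{i\}}z_i)^{-1}\ge c$. Also $\|H\|\le C$, by (b) and (c). So $H$ is within $C\chi$ of a diagonal matrix, which proves (d).

\paragraph{Proof of Claim 1.}
Fix $E,F$ with $|E\cup F|=h$. Let $v$ belong to a $1/2$-net of the unit sphere of $\R^F$ with at most $5^h$ points. The vector $u=M_EZ_F^\top v/\|M_EZ_F^\top\|$, with $0/0=0$, has norm at most one and is independent of the samples in $E$. Integrating first over those samples, and using \eqref{eq:mom}, we get
\[
\E\exp\Big(\|Z_Eu\|_1/K_1-\sum_{i\in E\cup F}w_i\Big)\le(4\pi)^{|E|}(2\pi)^{|F|}\le(4\pi)^h.
\]
There are at most $\binom nh10^h$ triples $(E,F,v)$, so these expectations sum to at most $(40eN/h)^h$. By Markov's inequality, except with probability $2^{-h}e^{-\lambda}$, all the triples satisfy
\[
\|Z_Eu\|_1/K_1\le\sum_{i\in E\cup F}w_i+h\log(80eN/h)+\lambda.
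\]
Sum the failure probabilities over $h$. Passing from the net to the unit ball costs a factor of two.

\paragraph{Proof of Claim 2.}
Order the support of $a+b$ by decreasing absolute value of the entries. For $q\ge0$, let $B_q$ contain the indices with rank in $[2^q,2^{q+1})$, and let $t_q$ be the largest absolute entry on $B_q$. Only $q$ with $2^q\le|U|$ occur, and $\sum_q2^qt_q^2\le2\|a+b\|^2=4$. Let $a_q,b_q$ be the restrictions of $a,b$ to $B_q$. For symmetric $A$,
\[
a^\top Ab=\sum_qa_q^\top A(b_0+\dots+b_q)+\sum_qb_q^\top A(a_0+\dots+a_{q-1}).
\]
The terms in which both vectors are nonzero define the pairs $(a^\iota,b^\iota)$. The first two bounds are immediate.

Let $W(h)$ be the sum of the $h$ largest weights in $U$, padded with zeros. A pair arising from $B_q$ has $\|a^\iota\|_\infty\le t_q$ and
\[
L(E_\iota\cup F_\iota)\le L_q:=W(2^{q+1})+2^{q+1}\log(e^2N/2^q)+\lambda.
\]
Since $W(h)/h$ is nonincreasing, Hardy's inequality gives
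\[
\sum_q2^{-q}W(2^{q+1})^2\le4\sum_{h\ge1}\big(W(h)/h\big)^2\le16\sum_{i\in U}w_i^2.
\]
We also have $\sum_q2^q\log^2(e^2N/2^q)\le C|U|\log^2(e^2N/|U|)$. Therefore
\[
\sum_qt_qL_q\le2\Big(\sum_q2^{-q}L_q^2\Big)^{1/2}\le C\sqrt N\phi(U).
\]

Finally, the sets $E_\iota$ are pairwise disjoint. Each $q$ contributes at most two of them, of size at most $2^q$. For light $U$, it follows that
\[
N\sum_\iota\phi(E_\iota)^2\le C\chi^2N+2\lambda^2\big(1+\log_2(\eta N)\big).
\]
The last term is at most $C\eta N$, because $\lambda^2\le(\eta N)^{2/3}$. \qed

\section{Proof of Corollary~\ref{cor:gauss}}

Nazarov's inequality \cite{CCK} states that a centered Gaussian vector $Y$ with at most $k$ coordinates, each of variance at least $\Delta$, satisfies
\[
\Pr\{Y\le y+t\mathbf 1\}-\Pr\{Y\le y\}\le t\big(\sqrt{2\log k}+2\big)/\sqrt\Delta.
\]
Applied to $Y=(\ip{X}{\theta_l^*-\theta_j^*})_{l\ne j}$, it gives $P(m_j\ge t)\ge\pi_j/2$ for $t=c\pi_j\sqrt{\Delta/\log k}$. This proves the bound on $\Gamma$. The Euclidean error bound follows from \eqref{eq:conv} and from \eqref{eq:remez} with $\mu=P$ and $A=\cell_j$.

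The hypotheses of \cite[Theorem~1]{GPGR} include
\[
n\ge C\max\{d,\log n\}\max\Big\{\frac{k}{\pimin^3},\ \frac{\sigma^2k^3\log(n/d)}{\Delta\pimin^9}\Big\}.
\]
The first term gives $n\pimin\ge2p$ and $n\pimin\ge C^{1/3}n^{2/3}$, which covers the requirement on $\log^3(kn^7)$. Since $\zeta^2\lesssim\sigma^2kd\log(n/d)/n$ when $\delta=n^{-7}$, the second term gives $\zeta\le c\Gamma$.

Their initialization condition implies that, after a positive rescaling,
\[
\|(\beta_l^{(0)}-\beta_j^{(0)})-(\beta_l^*-\beta_j^*)\|\le\frac{c\pimin^3}{k\kappa}\|\theta_l^*-\theta_j^*\|\qquad\text{for all }l\ne j.
\]
Take $j$ in a closest pair of slopes, so that $\|\theta_l^*-\theta_j^*\|^2\le\kappa\Delta$ for all $l$. Shift all pieces by a common vector so that $\beta_j^{(0)}=\beta_j^*$. Then $\|f_{\beta^{(0)}}-f^*\|_P^2\le\sum_l\|\beta_l^{(0)}-\beta_l^*\|^2\le c^2\pimin^6\Delta/k$, which implies \eqref{eq:init} for small $c$. \qed

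\section{Proof of Theorem~\ref{thm:oracle}}

Work on the event used for Theorem~\ref{thm:main}. The bound on the oracle follows from Proposition~\ref{prop:design}(c) and from \eqref{eq:hkz}, applied to the true partition alone.

Let $t_0=\lceil\log_2(\Gamma/\zeta)\rceil$, so that $\dist(\beta^{(t)},\beta^*)\le C\zeta$ for $t\ge t_0$. Take $\eta=C_3\omega$, with $C_3\ge1$ so large that these iterates are close for this $\eta$. If $\eta>\eta_1$, the theorem follows from the triangle inequality. Otherwise, we also impose the events of Proposition~\ref{prop:design} at this $\eta$. The sets $V_j$ are then $\eta$-light for all $t\ge t_0$.

Let $\Lambda_j$ be the $n\times n$ diagonal matrix with entries $\mathbf 1\{i\in S_j\}-\mathbf 1\{i\in S_j^*\}$. We claim that with probability at least $1-C\delta$, for all initializations and all $t\ge t_0$,
\begin{equation}\label{eq:T}
\sum_jT_j\le C\chi^2n\zeta^2,\qquad\text{where }T_j=\|Z_{j,V_j}\nu_j\|^2+N_j^{-1}\|Z_j^\top\Lambda_j\epsilon\|^2.
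\end{equation}

Given the claim, \eqref{eq:step} yields $\|r^{(t+1)}\|\le\frac12\|r^{(t)}\|+C\chi\sqrt n\,\zeta$ for $t\ge t_0$. We have $\|r^{(t_0)}\|\le C\sqrt n\,\zeta$ and $2^{-t_0}\le\zeta/\Gamma\le\chi$. Hence $\|r^{(t)}\|\le C\chi\sqrt n\,\zeta$ for $t\ge2t_0$. With $e_j^\ora=\Sigma_j^{1/2}(\beta_j^\ora-\beta_j^*)$, the normal equations give
\[
G_{j,S_j^*}(\nu_j-e_j^\ora)=Z_j^\top\Lambda_j\epsilon-Z_j^\top\Lambda_jZ_j\nu_j.
\]
By Proposition~\ref{prop:design}(b,c), $N_j\|\nu_j-e_j^\ora\|^2\le CT_j$. Combining this with $e_j^+=g_j+\nu_j$ and \eqref{eq:parts}, we obtain $\dist(\beta^{(t+1)},\beta^\ora)\le C\chi\zeta$ for $t\ge2t_0$, as required.

\paragraph{Proof of claim \eqref{eq:T}.}
Condition on the design. First consider the pieces with $\chi^2N_j\ge p$, for which $\|Z_{j,V_j}\|^2\le C\chi^2N_j$. By \eqref{eq:parts}, their first terms in $T_j$ sum to at most $C\chi^2n\zeta^2$. Their second terms sum to $\|A\epsilon\|^2$, for a matrix $A$ of rank at most $kp$ determined by the labeling. Each sample lies in at most two of the sets $U_j$, so $\|A\|^2\le C\chi^2$. Apply \eqref{eq:hkz} and take a union bound over the induced labelings whose sets $U_j$ are light. With probability at least $1-\delta$, this sum is also at most $C\chi^2n\zeta^2$.

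Now fix a piece with $\chi^2N_j<p$, for which $\|Z_{j,V_j}\|^2\le Cp$. Here $T_j=\|A\epsilon\|^2$ for a matrix $A$ determined by the pair $(U_j,V_j)$. It has rank at most $2\eta N_j$, and $\|A\|^2\le Cp/N_j$. To count the pairs, note that every light set $U$ satisfies $\prod_{i\in U}\eta e^{-w_{ij}}\ge(\eta/e)^{\eta N_j}$. The sum of these products over all subsets of $[n]$ is
\[
\prod_{i=1}^n(1+\eta e^{-w_{ij}})\le e^{4\eta N_j}.
\]
So there are at most $(e^5/\eta)^{\eta N_j}$ light sets. By \eqref{eq:hkz}, with probability at least $1-e^{-\lambda}$, all pairs satisfy
\[
T_j\le C\sigma^2\frac p{N_j}\big(\eta N_j\log(e/\eta)+\lambda\big)\le C\chi^2\sigma^2p.
\]
Summing over $j$ proves \eqref{eq:T}. \qed

\section{Proof of Proposition~\ref{prop:stab}}

\paragraph{Proof of part (a).}
Let $\ell_l'$ be the pieces of $f_\beta$, and let $\cell_l'$ be their cells, with ties given to the smallest index. These cells are convex. Fix $l$ with $P(\cell_l')>0$, and let $\mu=P(\cdot\mid\cell_l')$. For $A\subseteq[k]$, write $f_A=\max_{j\in A}\ell_j$. We first show that
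\begin{equation}\label{eq:minorant}
\mu\Big(\bigcup_{j\in A}\cell_j\Big)\ge\frac13\qquad\Longrightarrow\qquad\|f^*-f_A\|_\mu\le C\|f^*-f_\beta\|_\mu.
\end{equation}
Put $F=f^*-\ell_l'$ and $H=f_A-\ell_l'$. Then $H$ is convex, $H\le F$, and $\mu(H=F)\ge1/3$. For any $h>\|F\|_\mu$, Chebyshev's inequality gives
\[
\mu(H\le4h)\ge\tfrac{15}{16},\qquad\mu(H\le-4h)\le\tfrac23+\tfrac1{16}=\tfrac79\cdot\tfrac{15}{16}.
\]
By (F1), $\mu(H\le-4h-8ht)\le(7/9)^t$ for $t\ge0$. Since $H_+\le F_+$, it follows that $\|H\|_\mu\le Ch$. This proves \eqref{eq:minorant}.

Let $M(x)$ be the gap between the two largest values among the $\ell_j(x)$, so that $M=m_j$ on $\cell_j$. If $\mu(\cell_j)\ge1/3$ for some $j$, set $J(l)=j$, and note that $M\le f^*-\ell_j$ outside $\cell_j$. Otherwise, $[k]$ splits into two sets $A$ and $A^c$ whose cells have total $\mu$-measure at least $1/3$ each. Then $M\le(f^*-f_A)+(f^*-f_{A^c})$, and we choose $J(l)$ arbitrarily. Applying \eqref{eq:minorant} in either case and summing over $l$, we get
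\[
\sum_l\E\big[M^2\mathbf 1_{\cell_l'\setminus\cell_{J(l)}}\big]\le C\|f_\beta-f^*\|_P^2.
\]
Let $\mathcal K_j=\cell_j\cap\bigcup_{l:J(l)=j}\cell_l'$. By \eqref{eq:margin} and Markov's inequality, for small $c$,
\[
P(\cell_j\setminus\mathcal K_j)\le P(|m_j|<s_j/20)+400\,Cc^2\Gamma^2/s_j^2\le\pi_j/2.
\]
Hence $J$ is onto $[k]$. So all $k$ cells of $f_\beta$ have positive measure, and $J$ is a bijection. Relabel so that $J$ is the identity. On $\mathcal K_j$ we have $f_\beta-f^*=\ell_j'-\ell_j$. Inequality \eqref{eq:remez} for $P(\cdot\mid\cell_j)$ then gives
\[
\E[(\ell_j'-\ell_j)^2\mathbf 1_{\cell_j}]\le64K^2\,\E[(f_\beta-f^*)^2\mathbf 1_{\mathcal K_j}].
\]
Summing over $j$ proves (a).

\paragraph{Proof of part (b).}
Let $e_j=\Sigma_j^{1/2}(\beta_j-\beta_j^*)$. Then $f_\beta-f^*=\max_j\{\ip{z_j}{e_j}-s_jw_j/4\}$. On $\cell_j$ this is at least $\ip{z_j}{e_j}$, so its negative part has norm at most $\dist(\beta,\beta^*)$. If $c\le1/(4K_1)$, then $s_j/4\ge K_1\|e_j\|$. Using $t_+^2\le e^t$ and \eqref{eq:mom}, we obtain
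\[
\E(f_\beta-f^*)_+^2\le\sum_j\E\big(\ip{z_j}{e_j}-K_1\|e_j\|w_j\big)_+^2\le4K_1^2\sum_j\pi_j\|e_j\|^2.
\]
The last sum equals $\dist(\beta,\beta^*)^2$. \qed

\section{Proof of Proposition~\ref{prop:lower}}

(a) Let $\pi_j=\pimin$. By Bernstein's inequality, $|S_j^*|\le d$ with the stated probability. Some $v\ne0$ is then orthogonal to every $\xi_i$ with $i\in S_j^*$. Almost surely there are no ties at the samples. So for small $|t|$, replacing $\beta_j^*$ by $\beta_j^*+tv$ changes no response.

\medskip\noindent
(b) Delete a piece that attains $\Gamma$, list the other $k-1$ pieces, and let the last piece be a copy of the first. Then $S_k$ is empty, and every vector solves the last problem in \eqref{eq:am}. Choose a copy of the new first piece, and do the same at every iteration. Each iterate has at most $k-1$ distinct pieces, so Proposition~\ref{prop:stab}(a) gives the bound.

\medskip\noindent
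(c) By volume comparison, the $\dist$-ball of radius $\varrho$ around $\beta^*$ contains $2^{kp}$ points at mutual distance at least $\varrho/2$. Let $\beta$ be one of them. By Proposition~\ref{prop:stab}(b), the Kullback--Leibler divergence of the data law under $\beta$ from that under $\beta^*$ satisfies
\[
\frac{n\|f_\beta-f^*\|_P^2}{2\sigma^2}\le\frac{Cn\varrho^2}{\sigma^2}\le\frac{kp\log2}4
\]
for small $c$. Since $kp\ge4$, Fano's inequality shows that every test among these points errs with probability at least $1/2$ at one of them. Apply this to the test that selects the point nearest to $\widehat\beta$. \qed

\end{document}
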